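# Distinguishing a Subsequence Pattern from All Erasing Patterns: Linearly Many Strings over Two Letters, Superpolynomially Many over Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern is finitely distinguishable if finitely many labelled strings single out its language among all erasing pattern languages. The subsequence patterns $x_1a_1x_2\cdots a_nx_{n+1}$ have this property, and over four or more letters they are, up to equivalence, the only patterns that do. Over finite non-unary alphabets, the number of strings they require was known only to lie between $\Omega(n)$ and $O(2^n)$, and Gao (2019) asked whether it is linear. This paper answers the question for every such alphabet. Over two letters, $3n+5$ strings always suffice. Over three or more letters, almost every subsequence pattern requires $2^{\Omega(\sqrt n/\log^{3/2}n)}$ positive examples or $2^{\Omega(n/\log^2n)}$ negative examples. If the total length of the examples is counted, the cost is superpolynomial over two letters as well. The lower bounds follow from a general theorem on the existence of patterns consistent with a given sample.

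**Keywords:** pattern languages, teaching dimension, finite distinguishability, shuffle ideals

## 1. Introduction

Patterns are a basic way of describing sets of strings in learning theory and in formal language theory. A pattern consists of constants, taken from an alphabet $\Sigma$, and of variables. It generates the strings obtained by consistently replacing its variables with strings over $\Sigma$ (Angluin, 1980). This paper deals with *erasing* pattern languages (Shinohara, 1982), for which the replacements may be empty. Thus $x_1ax_1b$ generates $ab$ and $babb$, but not $abb$.

These languages are hard to compare. Membership is NP-complete (Jiang et al., 1994) and inclusion is undecidable (Freydenberger and Reidenbach, 2010), while Ohlebusch and Ukkonen (1997) gave equivalence tests for special cases. Bayeh et al. (2017) asked which patterns $\pi$ are *finitely distinguishable*, meaning that some finite set of labelled strings is consistent with $\pi$ and with no inequivalent pattern. Such a set reduces equivalence with $\pi$ to a list of membership tests. In learning theory it is called a teaching set, and its least size is the teaching dimension (Goldman and Kearns, 1995; Shinohara and Miyano, 1991).

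The central role is played by the *subsequence patterns* $\pi_w=x_1a_1x_2\cdots a_nx_{n+1}$, where $w=a_1\cdots a_n\in\Sigma^n$. Their languages are also known as principal shuffle ideals. Bayeh et al. (2017) showed that each $\pi_w$ is finitely distinguishable, and that over at least four letters no other pattern language is. Their teaching set has $O(n)$ positive examples, and it lists every proper subsequence of $w$ as a negative example. Gao (2019) showed that three examples suffice over unary and over infinite alphabets, and that $\Omega(n)$ are needed otherwise. He asked whether the linear bound is tight. This question decides whether finite distinguishability can be put to use with few tests. Related work concerns other reference classes, such as relational patterns (Holte et al., 2022) and classes of shuffle ideals (Mousawi et al., 2026).

The contributions of this paper are the following. (i) If $w$ contains at most two distinct letters, then $\pi_w$ has a teaching set of size at most $3n+5$. Gao's question thus has a positive answer over a binary alphabet. (ii) Over every finite alphabet with at least three letters the answer is negative: the teaching dimension of $\pi_w$ is $2^{\Omega(\sqrt n/\log^{3/2}n)}$ for almost all $w$. Moreover, a teacher who gives polynomially many positive examples needs $2^{\Omega(n/\log^2n)}$ negative ones, however long the examples are. (iii) Over two letters, for almost all $w$, every teaching set has total length $2^{\Omega(n^{1/3}/\log n)}$. (iv) Both lower bounds come from a theorem that produces a consistent pattern for a wide range of samples of superpolynomial size.

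The proof of Bayeh et al. (2017, Theorem 6) accommodates a string by giving each inserted letter a fresh variable. We do this for all positive examples at once and interleave the resulting strings of variables at random. The difficulty is that there are too many substitutions for a union bound. We show instead that a string generated by such a pattern either contains a positive example as a subsequence, or runs through the alphabet too often to be a negative example, or reveals many of the random choices.

## 2. Preliminaries

Throughout, $\Sigma$ is a finite alphabet of size $z\ge2$, logarithms are to base 2, and $[i,j]=\{i,\dots,j\}$. For a string $v$, let $|v|_a$ be the number of occurrences of $a$ in $v$, and let $\Psi(v)=(|v|_a)_{a\in\Sigma}$. A *factor* is a contiguous substring, whereas a *subsequence* need not be contiguous. Two strings are *incomparable* if neither is a prefix of the other.

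A nonempty string is *primitive* if it is not a power of a shorter string. We use the following standard facts (Lothaire, 1983, Section 1.3). Each nonempty string is a power of a unique primitive string, its *root*. Two nonempty strings commute iff they have the same root. Cyclic shifts of a primitive string $P$ are primitive, and $P$ occurs in a power of $P$ only at offsets divisible by $|P|$.

A *pattern* is a nonempty string of letters and variables, and $\Pi^z$ is the class of all patterns over $\Sigma$. A *substitution* is a morphism $\sigma$ into $\Sigma^*$ that fixes all letters. The language $L(\tau)$ is the set of all $\sigma(\tau)$, and $\tau(\varepsilon)$ is obtained by erasing the variables of $\tau$. In particular, $L(\pi_w)$ consists of the strings that have $w$ as a subsequence.

A pattern $\tau$ is *consistent* with a sample $T=(T^+,T^-)$ if $T^+\subseteq L(\tau)$ and $T^-\cap L(\tau)=\emptyset$. The sample is a *teaching set* for $\pi$ if the patterns consistent with it are exactly those generating $L(\pi)$. The least value of $|T^+|+|T^-|$ over all teaching sets is denoted by $\mathrm{TD}(\pi,\Pi^z)$.

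## 3. Teaching Sets for Subsequence Patterns

The lower bounds apply to strings in which all letters recur often.

**Definition 1** *A string is* full *if it contains every letter of $\Sigma$. The maximum number of pairwise disjoint full factors of $v$ is denoted by $\iota(v)$.*

This is the number of arches of Hébrard (1991), also called the universality index (Barker et al., 2020). If $\iota(v)\ge n$, then every string of length $n$ is a subsequence of $v$. The earlier results that we refer to are the following.

**Theorem 2** *(Bayeh et al., 2017, Theorem 3(3) and Proposition 4; Gao, 2019, Theorem 7(ii)) For $w\in\Sigma^n$, $\mathrm{TD}(\pi_w,\Pi^z)$ is finite and at least $\Omega(n)$. If $z\ge4$, then every pattern of finite teaching dimension is equivalent to some $\pi_w$.*

The main result is the next theorem.

**Theorem 3** *Let $2\le z<\infty$ and $\beta>0$. There is a $\gamma>0$ such that the following hold for $w\in\Sigma^n$, where $n$ is sufficiently large in (2) and (3).*

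1. *If at most two distinct letters occur in $w$, then $\mathrm{TD}(\pi_w,\Pi^z)\le3n+5$.*
2. *If $z\ge3$ and $\iota(w)\ge\beta n$, then every teaching set $T$ for $\pi_w$ satisfies*
$$|T^+|\ge2^{\gamma\sqrt n/\log^{3/2}n}\qquad\text{or}\qquad|T^-|\ge2^{\gamma n/\log^2n}.$$
3. *If $z=2$ and $\iota(w)\ge\beta n$, then the strings in any teaching set for $\pi_w$ have total length at least $2^{\gamma n^{1/3}/\log n}$.*

Statements (2) and (3) rest on a theorem that mentions no target pattern. It is proven in Section 4.

**Theorem 4** *Let $2\le z<\infty$ and $\beta>0$. There is a $\delta>0$ such that the following holds for all sufficiently large $n$. Let $H\ge2$ be an integer, and let $T$ be a finite sample with $T^+\ne\emptyset$. Put $\lambda=1$ if $z\ge3$, and $\lambda=\log\max_{v\in T^+}|v|$ if $z=2$. Suppose that*

*(a) $\iota(v)\ge\beta n$ for all $v\in T^+$, and $\iota(t)\le n$ for all $t\in T^-$;*

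*(b) no string in $T^+$ is a subsequence of a string in $T^-$;*

*(c) $|T^+|\le2^H$, $|T^-|\le n^{H^2/2}$ and $\lambda H^2\log^3n\le\delta n$.*

*Then some pattern with at most $z|T^+|$ variables is consistent with $T$.*

**Proof of Theorem 3.** Statement (1) is proven in Appendix A. For the other two, let $T$ be a finite sample consistent with $\pi_w$. Every positive example has $w$ as a subsequence and no negative example does. Hence (a) and (b) hold.

Choose distinct letters $a,b$, and delete one $b$ from $w$ to obtain $w'$. Let $v'=a^Nw'$, where $N$ is the least positive integer exceeding the lengths of all examples. Then $v'\notin L(\pi_w)$, since $|v'|_b<|w|_b$. Adding $v'$ to $T^+$ preserves (b), and it preserves (a) with $\beta/2$ in place of $\beta$. Let $\delta$ be the constant of Theorem 4 for $\beta/2$. If the enlarged sample satisfies (c), then some pattern consistent with $T$ generates $v'$, so $T$ is not a teaching set.

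*Proof of (2).* Take $H=\lfloor(\delta n/\log^3n)^{1/2}\rfloor$. A teaching set must then have $|T^+|\ge2^H$ or $|T^-|>n^{H^2/2}$.

*Proof of (3).* Take $H=\lfloor(\delta n/2)^{1/3}/\log n\rfloor$. If the total length is less than $2^H-1$, then there are fewer than $2^H$ examples, and the enlarged sample has $\lambda\le\log(2^H+n)\le2H$. So it satisfies (c). ■

The hypothesis on $w$ is typical. In a uniformly random $w\in\Sigma^n$, each of $\lfloor n/z\rfloor$ disjoint factors of length $z$ is full independently with probability $z!/z^z$. By Chernoff's bound, $\iota(w)\ge z!\,n/(2z^{z+1})$ except with probability $2^{-\Omega(n)}$. Together with Theorem 2, this gives a corollary.

**Corollary 5** *If $z=2$, then $\mathrm{TD}(\pi_w,\Pi^z)=\Theta(n)$ for every $w\in\Sigma^n$. If $4\le z<\infty$, then among the finitely distinguishable pattern languages whose shortest string has length $n$, all but a $2^{-\Omega(n)}$ fraction have teaching dimension $2^{\Omega(\sqrt n/\log^{3/2}n)}$.*

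Condition (b) is automatic for disjoint sets of strings of equal length. Thus Theorem 4 also shows that short strings can be labelled very freely by patterns.

**Corollary 6** *For $z\ge3$ and $\beta>0$ there is a $\gamma>0$ such that, for large $n$, the erasing pattern languages shatter every set of at most $2^{\gamma\sqrt n/\log^{3/2}n}$ strings $v\in\Sigma^n$ with $\iota(v)\ge\beta n$.*

## 4. Patterns Consistent with a Given Sample

This section proves Theorem 4; its three lemmas are proven in Appendices B and C. All constants depend only on $z$ and $\beta$, and $\delta\le1$ is chosen last. Write $T^+=\{v_h:h\in I\}$, where $I\subseteq\{0,1\}^H$ is ordered lexicographically. There is one variable $x_{h,e}$ for each $h\in I$ and $e\in\Sigma$.

**Definition 7** *A* merge *of strings $(u_h)_{h\in I}$ is a pattern that, for each $h$, becomes $u_h$ when every $x_{h,e}$ is replaced by $e$ and all other variables are erased.*

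For example, $x_{1,a}\,x_{2,b}\,b\,x_{2,a}\,x_{1,c}$ is a merge of $u_1=abc$ and $u_2=bba$. We build merges with one reading head per string, and refer to the elements of $I$ as *heads*. When head $h$ reads a letter $e$, it writes $x_{h,e}$. When all heads are about to read the same letter, they may instead pass it together and write it as a constant.

Given a substitution $\sigma$, head $h$ *carries* a letter if that letter occurs in some $\sigma(x_{h,e})$. A head is *active* if it carries some letter. Call $\sigma$ *faithful* if there is an $h$ such that $e$ occurs in $\sigma(x_{h,e})$ for every $e$. A faithful substitution maps any merge of $(v_h)_{h\in I}$ to a string having some $v_h$ as a subsequence. By (b), it cannot produce a negative example.

**Lemma 8** *There is a constant $q\ge4z$ with the following property. If each $u_h$ is a product of $\lfloor\beta n/2\rfloor$ full strings, then $(u_h)_{h\in I}$ has a merge $\tau_0$ such that $\iota(\sigma(\tau_0))>n$ whenever every letter is carried by more than $q$ heads.*

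Call a letter *rare* under $\sigma$ if at most $q$ heads carry it. Let $W(\sigma)$ be the set of heads that carry a rare letter, so that $|W(\sigma)|\le zq$.

**Windows and levels.** Factor each $v_h$ as $u_h\prod_{c\in\Sigma}v_{h,c}$, where $u_h$ is as in Lemma 8 and each $v_{h,c}$ is a product of $\lfloor\beta n/(2z)\rfloor$ full strings. Put $\kappa=z+2$ if $z\ge3$, and $\kappa=2\lceil2\lambda\rceil+5$ if $z=2$.

A *window* of $v_{h,c}$ consists of $2\kappa+1$ consecutive full strings of this product. Its *base point* is a chosen occurrence of $c$ in the middle one. By the pigeonhole principle, we can select $\Omega(n/\lambda)$ disjoint windows of $v_{h,c}$ in which the letters first occur after the base point in the same order $e_{h,1},\dots,e_{h,z}$. The variable
$$y_{h,j}=x_{h,e_{h,j}}$$
is said to have *level* $j$. Levels depend on $c$, which will be clear from the context.

**Seeds.** A *colouring* is a map $I\to[0,4]$; its colour classes are written $A_0,\dots,A_4$. For $F\subseteq[1,H]$, *order $F$* sorts $\{0,1\}^H$ lexicographically after complementing the bits at the positions in $F$. Say that $F$ *isolates* $B\subseteq[1,H]$ if $|F\cap B|=1$ or $F=B=\emptyset$.

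**Lemma 9** *There is a list of $O(H)$ colourings such that every prescription of colours to at most $2zq$ heads is met by at least $H$ entries. There is a list of $O(H\log^2H)$ pairs $(F,F')$ such that, for all $B,B'\subseteq[1,H]$, at least $H$ entries have $F$ isolating $B$ and $F'$ isolating $B'$.*

A *seed* consists of one of the tests below, letters $c,f,f'$, levels $j_1,\dots,j_4\in[1,z]$, and one entry from each list. The number of seeds is $m=O(H^2\log^2H)$.

**Cells.** A *cell* for a seed is a merge of factors of the strings $v_{h,c}$, each containing a selected window. It is described by the following instructions. Heads act one after another, in lexicographic order unless stated otherwise.

- $\mathrm{Const}(e)$: each head reads up to, but not including, its next $e$. Then all heads pass this letter and write the constant $e$.
- $\mathrm{Var}(e)$: the same, except that $\prod_hx_{h,e}$ is written in place of the constant.
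- $\mathrm{Probe}$: $\mathrm{Const}(e)$ for every $e\in\Sigma$, in a fixed order.
- $\mathrm{Round}$: each head in $A_2$ reads the shortest full factor starting at its position.
- $\mathrm{Pre}_k$: each head $h\in A_k$ reads up to, but not including, the first $e_{h,j_k}$ after its base point.

After $\mathrm{Pre}_k$, the heads in $A_k$ can write $Y_k=\prod_{h\in A_k}y_{h,j_k}$. The product $Y_1$ is taken in order $F$, and $Y_3$ in order $F'$. For $h\in A_1$, let $\alpha_h$ be what head $h$ writes when it reads from just after its base point through the first $e_{h,j_1}$. Let $\alpha'_h$ be what it writes for the shortest full factor after that.

Every cell begins with $\mathrm{Const}(e)$ for each $e\ne c$. Next, all heads read up to their base points and pass them together. The constant $c$ so written is the *anchor*. Then version 0 or version 1 of the seed's test is executed, and finally all heads read the remainder of their factors.

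| Test | Version 0 | Version 1 |
|---|---|---|
| Shift | $\mathrm{Const}(f)$, Probe, $\mathrm{Var}(f)$ | $\mathrm{Var}(f)$, Probe, $\mathrm{Const}(f)$ |
| Gap | Round, $\prod_{h\in A_1}\alpha_h\alpha'_h$, Round | Round, $\prod_{h\in A_1}\alpha_h$, Round, $\prod_{h\in A_1}\alpha'_h$ |
| Letter | Round, $\mathrm{Const}(f)$, Round, $\mathrm{Const}(f')$ | Round, $\mathrm{Const}(f')$, Round, $\mathrm{Const}(f)$ |
| Short swap | $\mathrm{Pre}_3$, $\mathrm{Pre}_4$, $Y_3Y_4$ | $\mathrm{Pre}_3$, $\mathrm{Pre}_4$, $Y_4Y_3$ |
| Long swap | $\mathrm{Pre}_1,\dots,\mathrm{Pre}_4$, $Y_1Y_2Y_3Y_4$ | $\mathrm{Pre}_1,\dots,\mathrm{Pre}_4$, $Y_1Y_2Y_4Y_3$ |

The initial Const instructions use up at most $z-1$ of the full strings before a base point, and a test uses up at most $z+2$ of those after it. So the windows are long enough.

For $z=2$ there is one more test, *Balance*, which writes three further constants $c$. In version 0, every variable occurs strictly less often between the first two of them than between the last two. In version 1, every variable occurs strictly more often there.

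To see that this is possible, choose in each window occurrences $p_0<\dots<p_k$ of $c$ after the base point, separated by full strings, with $k=\lceil2\lambda\rceil+2$. Let $N_i$ be the product of the two letter counts of the factor strictly between $p_i$ and $p_k$. If the triple $(p_i,p_{i+1},p_k)$ is unfit for version 0, then $N_i\ge2N_{i+1}$. As $N_{k-1}\ge1$ and $N_0\le2^{2\lambda}$, this cannot happen for all $i\le k-2$. Each head uses a fit triple for the three constants. Version 1 is symmetric.

In every test, the two versions of a cell have the same multiset of constants. Since they merge the same strings, *they have the same multiset of symbols*.

**Sites.** Let $2\le K\le n$, and suppose that each $v_{h,c}$ has at least $mK$ selected windows. Cut the strings $v_{h,c}$ into factors so as to give $K$ consecutive cells to every seed with letter $c$. For a seed $s$ and $r\in\{0,1\}^K$, the *site* $\tau_s(r)$ is the product of these cells, the $i$th being taken in version $r_i$. Whichever versions are chosen, $\tau_0$ followed by all sites in order is a merge of $(v_h)_{h\in I}$.

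**Lemma 10** *There are a constant $D$, independent of $K$ and $\delta$, and a relation "$s$ suits $\sigma$" with the following properties.*

1. *Every substitution that is not faithful and has a rare letter is suited by at least $H^2$ seeds.*
2. *Fix a seed $s$, a set $W\subseteq I$ and a string $t$ with $\iota(t)\le n$. Let $R(s,t,W)$ be the set of all $r$ such that $\sigma(\tau_s(r))$ is a factor of $t$ for some $\sigma$ that is suited by $s$ and has $W(\sigma)=W$. Then $|R(s,t,W)|\le n^D$.*

The bound in (2) does not depend on the length of $t$, and $\sigma$ may vary with $r$.

**Proof of Theorem 4.** Put $K=\lceil(D+2)\log n\rceil$. Then $mK=O(H^2\log^3n)$. For small enough $\delta$, condition (c) ensures that there are enough windows and that $m\le n$.

Choose $r_s\in\{0,1\}^K$ uniformly and independently for each seed, and let $\tau$ be the resulting merge. Then $T^+\subseteq L(\tau)$.

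Fix $t\in T^-$ and $W$. The events $r_s\in R(s,t,W)$ are independent, and each has probability at most $n^{-2}$. The probability that at least $H^2$ of them occur is therefore at most $(mn^{-2})^{H^2}\le n^{-H^2}$. The number of pairs $(t,W)$ with $|W|\le zq$ is at most
$$n^{H^2/2}(2^H+1)^{zq}<n^{H^2}.$$
Hence the $r_s$ can be chosen so that, for every such pair, fewer than $H^2$ of the events occur.

Suppose now that $\sigma(\tau)=t\in T^-$. By (b), $\sigma$ is not faithful. By (a) and Lemma 8, it has a rare letter. Lemma 10(1) then gives $H^2$ seeds $s$ with $r_s\in R(s,t,W(\sigma))$, a contradiction. ■

## 5. Conclusions

Over any finite non-unary alphabet, a typical subsequence pattern cannot be distinguished from all other patterns by examples of polynomial total length. If only the number of examples is counted, the binary alphabet is an exception, with teaching dimension $\Theta(n)$. The lower bound uses a third letter at exactly one point, Case (iv.5) of Appendix C, where all variables may be mapped to powers of one letter. The binary teaching sets exploit precisely these substitutions.

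Three problems remain open: (i) close the gap between $2^{\Omega(\sqrt n/\log^{3/2}n)}$ and $O(2^n)$ for $z\ge3$, (ii) characterise the strings $w$ for which $\pi_w$ has a teaching set of polynomial size, and (iii) determine the least total length of a teaching set over two letters.

## Appendix A. Proof of Theorem 3(1)

**Theorem 3(1).** If $w\in\{a,b\}^n$, then $\mathrm{TD}(\pi_w,\Pi^z)\le3n+5$.

The main step is to determine the constants of a consistent pattern. As in the unary setting of Gao et al. (2015), this is a question about linear sets, here of higher dimension.

**Lemma A.1** *Let $k=|w|_b\ge1$. There is a sample of size at most $2k+1$, consistent with $\pi_w$, such that every consistent pattern $\tau$ with $w\in L(\tau)$ has exactly $k$ constants $b$.*

**Proof** For a vector $N=(N_0,\dots,N_j)$, write $\langle N\rangle=a^{N_0}ba^{N_1}\cdots ba^{N_j}$. Put $B_0=2$ and $p_0=1$, and for $g\ge1$ put
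$$C_g=40B_{g-1}^k,\qquad B_g=40C_g,\qquad p_g=C_1\cdots C_g.$$
Let $R=k!\,(4nB_k^k)^k$ and $Q=R!$. The sample consists of

- the positive examples $\langle2n(1,B_h,B_h^2,\dots,B_h^k)\rangle$ for $h\in[0,k-1]$;
- the positive example $(a^Qb)^ka^Q$;
- the negative examples $t_j=\langle2(k+1)Q\,(p_0,\dots,p_j)\rangle$ for $j\in[0,k-1]$.

It is consistent with $\pi_w$. Let $\tau$ generate $w$ and the positive examples. Then $\tau(\varepsilon)=\langle u\rangle$ for a vector $u=(u_0,\dots,u_j)$ with $j\le k$ and entries at most $n$. Assuming $j<k$, we show that $t_j\in L(\tau)$.

The constants $b$ cut $\tau$ into $j+1$ segments. Associate with each variable the vector of its numbers of occurrences in these segments, and let $S$ be the additive monoid generated by these vectors. Substituting powers of $a$ shows that $\langle u+x\rangle\in L(\tau)$ for all $x\in S$.

Conversely, if $\tau$ generates $\langle N_0,\dots,N_k\rangle$, then its constants $b$ split $[0,k]$ into nonempty consecutive intervals $J_0,\dots,J_j$. Counting letters $a$ in the segments gives
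$$\Big(\sum_{i\in J_g}N_i-u_g\Big)_{g\in[0,j]}\in S.\tag{1}$$
For the example $(a^Qb)^ka^Q$, this yields $Qs-u\in S$ for an integer vector $s$ with entries in $[1,k+1]$. Define $y_g=2(k+1)p_g-s_g$. Since $t_j=\langle u+(Qs-u)+Qy\rangle$, it suffices to prove $Qy\in S$.

For $h\in[0,j]$, let $m^h\in S$ be the vector (1) obtained from the example with base $B_h$. Its entry $m^h_g$ lies between $nB_h^e$ and $4nB_h^e$, where $e=\max J_g$. Also $(k+1)p_g\le y_g\le2(k+1)p_g$. Hence, whatever the intervals are,
$$\frac{B_h}4\le\frac{m^h_g}{m^h_{g-1}}\le4B_h^k,\qquad\frac{C_g}2\le\frac{y_g}{y_{g-1}}\le2C_g.$$
Put $\rho_{g,h}=m^h_g/y_g$. The ratio $\rho_{g,h}/\rho_{g-1,h}$ is at least $B_h/(8C_g)\ge5$ for $g\le h$, and at most $8B_h^k/C_g\le1/5$ for $g>h$.

The matrix $M=(\rho_{g,h}/\rho_{h,h})_{g,h}$ therefore has diagonal entries 1 and satisfies $0<M_{g,h}\le5^{-|g-h|}$. So $\|M-\mathrm{Id}\|_\infty<1/2$. By the Neumann series, $M$ is invertible and $\|M^{-1}\mathbf1-\mathbf1\|_\infty<1$. In particular, $M^{-1}\mathbf1$ is positive.

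Thus $m^0,\dots,m^j$ are linearly independent, and $y$ is a positive combination of them. Their determinant has absolute value at most $R$, so it divides $Q$. By Cramer's rule, $Qy$ is a positive integer combination of $m^0,\dots,m^j$, and so $Qy\in S$. ■

**Proof of Theorem 3(1).** Take $w$ as a positive example, and add the sample of Lemma A.1 for each letter occurring in $w$. These at most $2n+3$ examples force $\tau(\varepsilon)=w$, and hence $L(\tau)\subseteq L(\pi_w)$. The remaining step follows Bayeh et al. (2017, Proposition 4).

Call one of the $n+1$ gaps of $w$ *open* if $\tau$ has a variable there that occurs only once in $\tau$. Every string of length $n+1$ in $L(\tau)$ arises by inserting a letter into an open gap. Inserting $e$ into two different gaps gives the same string only if all letters between these gaps equal $e$.

If $z\ge3$, add for each gap the positive example obtained by inserting a letter different from its neighbours. Then all gaps are open, and $L(\tau)=L(\pi_w)$.

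If $z=2$, add all $n+2$ distinct strings obtained from $w$ by inserting one letter. The two outer gaps and all gaps between equal letters are then open. Suppose that two consecutive gaps were not open. The letter between them would differ from both its neighbours, and the example that doubles it would force one of the two gaps to be open, a contradiction.

Hence the constants between consecutive open gaps form one of the strings $a,b,ab,ba$. Over two letters, $\Sigma^*ab\Sigma^*=\Sigma^*a\Sigma^*b\Sigma^*$, and likewise for $ba$ (cf. Nessel and Lange, 2005). It follows that $L(\pi_w)\subseteq L(\tau)$. ■

## Appendix B. Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** Let $k=\lfloor\beta n/2\rfloor$ and $p=\lceil8/\beta\rceil$. Choose $q_0\ge4$ with $zp(1-1/p)^{q_0}\le1/16$, and put $q=zq_0$. The merge is built in $k$ stages. In each stage, every head independently receives a uniformly random slot in $[1,p]$. The heads then read their next full string, in the order of their slots.

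Fix pairwise disjoint sets $I_a\subseteq I$ of size $q_0$, one for each letter $a$. A stage *succeeds* if every slot contains a member of every $I_a$. It fails with probability at most $1/16$. So the probability that at least half of the stages fail is at most $2^k16^{-k/2}=2^{-k}$. Since $H\le\sqrt n$, there are at most $2^{Hq}<2^k$ choices of the sets. Hence there is a merge $\tau_0$ in which more than half of the stages succeed for every choice.

If every letter has more than $q$ carriers, then disjoint sets $I_a$ of carriers of $a$ can be chosen greedily. Each head writes all its variables in every stage. So each slot of a successful stage has a full image, and $\iota(\sigma(\tau_0))\ge pk/2>n$. ■

**Proof of Lemma 9.** There are $2^{O(H)}$ prescriptions, and a random colouring meets each with probability at least $5^{-2zq}$. Chernoff's bound and a union bound give the first list.

For the second, we use isolation in the manner of Valiant and Vazirani (1986). Choose $k$ uniformly from $[0,\lceil\log H\rceil+1]$. If $k=0$, let $F=\emptyset$. Otherwise include each position in $F$ independently with probability $p=2^{-k}$. If $|B|=b\ge1$ and $k=\lceil\log b\rceil+1$, then $1/4<bp\le1/2$, and $|F\cap B|=1$ with probability $bp(1-p)^{b-1}\ge1/8$.

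Thus $F$ isolates any given $B$ with probability $\Omega(1/\log H)$. Draw $F'$ independently in the same way. Chernoff's bound and a union bound over the $4^H$ pairs $(B,B')$ give the second list. ■

## Appendix C. Proof of Lemma 10

We need three auxiliary lemmas. The first is a standard dimension argument.

**Lemma C.1** *Let $\varphi_1,\dots,\varphi_K$ be affine maps on $\mathbb R^d$, and let $S_1,\dots,S_K$ be sets of size at most $p$. For $\theta\in\mathbb R^d$, put $\xi_i=\varphi_i(\theta)$ if this value lies in $S_i$, and $\xi_i=\bot$ otherwise. At most $(Kp+1)^d$ tuples $\xi$ arise in this way.*

**Proof** Let $V$ be the solution space of the equations $\varphi_i(\cdot)=\xi_i$ with $\xi_i\ne\bot$. It contains $\theta$, and it is defined by at most $d$ of these equations. For $s\in S_i$, we have $\xi_i=s$ iff $\varphi_i$ is constantly $s$ on $V$. So $V$ determines $\xi$. ■

**Lemma C.2** *Fix strings $t_1,\dots,t_K$. There are at most $(2K)^{O(1)}$ vectors $r\in\{0,1\}^K$ for which there exist a primitive string $P$, incomparable strings $U_0,U_1$ and integers $k_i\ge0$ such that*

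- *$P^{k_i}U_{r_i}$ is a prefix of $t_i$ for every $i$, and*
- *all $k_i$ are zero, or $P$ is incomparable with both $U_0$ and $U_1$.*

**Proof** The strings $P^{k_i}U_{r_i}$ belonging to distinct pairs $(k_i,r_i)$ are incomparable. Suppose that at most four pairs occur. Name one index for each pair, together with its bit. This determines $r$, because each $t_i$ shares a strictly longer prefix with the representative of its own pair than with any other representative.

Otherwise there are indices $i,i',i''$ with the same bit and $k_i<k_{i'}<k_{i''}$. Name them. The longest common prefixes of $t_{i''}$ with $t_i$ and with $t_{i'}$ have lengths $k_i|P|+o$ and $k_{i'}|P|+o$, for the same $o<|P|$. The factor of $t_{i''}$ between their ends is a nonempty power of a cyclic shift of $P$. Its root gives $|P|$, and thereby the prefix $P$ of $t_{i''}$. Now remove from each $t_i$ its longest prefix in $P^*$, which is $P^{k_i}$, and apply the first case. ■

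**Lemma C.3** *Let $P$ be primitive, and let $(Z_h)_{h\in\{0,1\}^H}$ be strings, not all in $P^*$. There is a $B\subseteq[1,H]$ such that, whenever $F$ isolates $B$, the product of the $Z_h$ in order $F$ is not in $P^*$.*

**Proof** For a bit string $\nu$, let $Z(\nu)$ be the lexicographic product of the $Z_h$ for which $\nu$ is a prefix of $h$. If $Z(\varepsilon)\notin P^*$, take $B=\emptyset$.

Otherwise let $B$ consist of those $k$ for which $Z(\nu0)$ and $Z(\nu1)$ fail to commute for some $\nu$ of length $k-1$. If two commuting strings have their product in $P^*$, then both lie in $P^*$. So $B=\emptyset$ would imply that all $Z_h$ lie in $P^*$. Hence $B\ne\emptyset$.

Order $F$ is reached by processing the $k\in F$ in increasing order, each time exchanging $Z(\nu0)$ and $Z(\nu1)$ for all $\nu$ of length $k-1$. Such a step changes the string iff $k\in B$. If $|F\cap B|=1$, the result differs from $Z(\varepsilon)$ and has the same length, so it is not in $P^*$. ■

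We apply this lemma to colour classes, taking $Z_h=\varepsilon$ outside the class.

**Proof of Lemma 10.** Let $\sigma$ be a substitution that is not faithful and has a rare letter. The first applicable case below imposes requirements on a seed. They prescribe the test, some letters and levels, and the colours of at most $2zq$ heads. Given the colouring, they may also require $F$ and $F'$ to isolate certain sets. A seed *suits* $\sigma$ if it meets these requirements. Statement (1) then follows from Lemma 9.

For (2), fix $s,t,W$, and consider an occurrence of $\sigma(\tau_s(r))$ in $t$. The *shape* of $\sigma$ records, for each variable of a head in $W$, the letters of its image in order of first occurrence. At the cost of a constant factor, we may fix the case, the shape, and any letters and members of $W$ named in that case. We must show that $n^{O(1)}$ possibilities for $r$ remain.

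A position of $t$ is a *landmark* if it ends a full factor whose last letter occurs only once in that factor. For landmarks with the same letter, these factors are disjoint. Consequently $t$ has at most $zn$ landmarks. Moreover, two distinct prefixes of $t$ that end at landmarks with the same letter differ by a full factor.

**Claim 1.** Let $d$ be rare. Mark the first $d$ after each anchor or, if $d=c$, alternatively mark the anchors themselves. If all marks are landmarks, then their tuple of positions has $n^{O(1)}$ possible values.

*Proof of Claim 1.* Consider the number of letters $d$ in $t$ before the $i$th mark. It is an affine function of $O(1)$ unknowns, namely the number of letters $d$ before the site and the numbers $|\sigma(x_{h,e})|_d$ for $h\in W$. This function does not depend on $r$, because both versions of a cell have the same symbols and agree up to the anchor. Its value determines the mark and lies in a fixed set of size at most $zn$. Apply Lemma C.1. ▮ (Claim 1)

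**Claim 2.** Suppose that the test is Gap and that $A_2$ contains an active head. Suppose that $h\in A_1\cap W$ is the only carrier of $d$ in $A_1\cup A_2$, and that $j_1$ is the least $j$ for which $d$ occurs in $\sigma(y_{h,j})$. Mark the first $d$ after each anchor. Given the marks, $r$ has $n^{O(1)}$ possible values.

*Proof of Claim 2.* Each mark is the first $d$ in the image of the last symbol $y_{h,j_1}$ of $\alpha_h$. Let $\mu=|\sigma(y_{h,j_1})|_d$. Let $g_{i,k}$ be the distance between the $k$th and the $(k+1)$st occurrence of $d$ in $t$, counting the $i$th mark as the first. This is defined for $k\le\mu$, as $\sigma(\alpha'_h)$ contains $d$.

For $k<\mu$, the distance does not depend on $i$. So $\Delta=(g_{i,\mu}-g_{1,\mu})_i$ is either zero or the first nonzero vector in the sequence $(g_{i,k}-g_{1,k})_i$, $k=1,2,\dots$. This leaves at most two possibilities for $\Delta$.

In version 0, $g_{i,\mu}$ equals the corresponding distance in $\sigma(\alpha_h\alpha'_h)$. This is an affine function $\varphi_i(\theta)$ determined by the shape. Here $\theta$ lists the lengths of the images of the variables of $h$, and the positions of the first and last $d$ in them. In version 1, a nonempty string without $d$ is inserted between $\sigma(\alpha_h)$ and $\sigma(\alpha'_h)$, so $g_{i,\mu}>\varphi_i(\theta)$.

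Thus $r_i=0$ iff $\varphi_i(\theta)-g_{1,\mu}=\Delta_i$. Apply Lemma C.1 with $g_{1,\mu}$ as one more unknown. ▮ (Claim 2)

**Case (i):** *All letters are rare, and some letter $f$ occurs in no $\sigma(x_{h,f})$.* Require the test Shift with this $f$. All active heads lie in $W$.

The shortest full prefix of the image of the $i$th Probe ends at a landmark. The shape determines its letter $d_i$ and the symbol of the Probe in whose image it lies. In version 0, the prefix of $t$ ending there therefore has $\Psi$-value $\varphi_i(\theta)$, for an affine map $\varphi_i$ independent of $r$. The vector $\theta$ lists the $\Psi$-values of the part of $t$ before the site, of the images of the variables of active heads, and of their prefixes ending at first occurrences of letters. In version 1, the value is $\varphi_i(\theta)+\Delta$, where
$$\Delta=\sum_h\Psi(\sigma(x_{h,f}))-\Psi(f).$$

Let $S_i$ be the set of $\Psi$-values of the prefixes of $t$ that end at a landmark with letter $d_i$. The difference of two distinct members of $S_i$ is positive in all coordinates or negative in all coordinates. But $\Delta$ is $-1$ in coordinate $f$ and nonnegative elsewhere. Hence $r_i=0$ iff $\varphi_i(\theta)\in S_i$, and Lemma C.1 applies.

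**Case (ii):** *Every letter is carried, and either some letter is not rare or some active head does not carry all letters.* We first choose a nonempty set $\Lambda$ of active heads that together carry all non-rare letters, but not all letters. If there are non-rare letters, fix a rare letter, and take for each non-rare letter a carrier that does not carry the fixed one. Otherwise take a single active head that misses a letter.

Add heads to $\Lambda$ one at a time, each carrying a new letter, and stop just before all letters are carried. Let $h$ be the head that would complete the alphabet. Then $|\Lambda|\le2z$.

Fix any $c$. Among the letters not carried by $\Lambda$, let $d$ be the one whose first occurrence in $\sigma(y_{h,1}\cdots y_{h,z})$ comes last, and let $j_1$ be the level at which it occurs. The letter $d$ is rare. Require the test Gap with these $c$ and $j_1$, with $h\in A_1$ and $\Lambda\subseteq A_2$, and with all other carriers of $d$ in $A_0$.

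Between an anchor and the next $d$, every other letter occurs: those carried by $\Lambda$ in the image of Round, and the others in $\sigma(\alpha_h)$. So this $d$ is a landmark, and Claims 1 and 2 apply.

**Case (iii):** *All letters are rare, and every active head carries all letters.* Since Case (i) fails and $\sigma$ is not faithful, at least two heads are active. Fix any $c$. For an active head $h$, let $j(h)$ be the least $j$ such that $\sigma(y_{h,1}\cdots y_{h,j})$ is full, and put $Z_h=\sigma(y_{h,j(h)})\ne\varepsilon$.

*Case (iii.1): Some $Z_h$ does not commute with some $Z'=\sigma(y_{h',j'})$, where $h'\ne h$.* Require Short swap with $j_3=j'$, $j_4=j(h)$, $h'\in A_3$, $h\in A_4$, and all other active heads in $A_0$. The swap has image $Z'Z_h$ in version 0 and $Z_hZ'$ in version 1.

Let $o$ be the length of the shortest prefix of $Z_h$ that completes $\sigma(y_{h,1}\cdots y_{h,j_4-1})$ to a full string. Let $p_i$ be the position in $t$ of the $o$th letter of the image of the $i$th swap. It is an affine function, independent of $r$, of $o$, the offset of the site, and the lengths $|\sigma(x_{g,e})|$ for $g\in W$.

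If $r_i=1$, then $Z_h$ directly follows the image of $\mathrm{Pre}_4$, so $p_i$ is a landmark. By Lemma C.1, there are $n^{O(1)}$ possibilities for the set $J$ of those $i$ for which $p_i$ is a landmark, together with these $p_i$. Outside $J$ we have $r_i=0$.

The strings $Z'Z_h$ and $Z_hZ'$ differ in their first $o$ letters or in their remaining letters. Accordingly, apply Lemma C.2, with all exponents zero, to the reversed prefixes of $t$ ending at the $p_i$, or to the suffixes following them, for $i\in J$.

*Case (iii.2): Otherwise.* Let $h,h'$ be distinct active heads, and let $P$ be the root of $Z_h$. All variables of heads other than $h$ have images in $P^*$. In particular $Z_{h'}\in P^+$, so the same is true of the variables of $h$. The string $P$ is full. Write $P=P_1P_2$, where $P_1$ is its shortest full prefix, and let $d$ be the last letter of $P_1$.

Require the test Letter with $f\ne f'$ and $h\in A_2$. Each anchor is followed in $t$ by a string in $P^+fP$ or in $P^+f'P$, according to the version. The first $d$ after the anchor is a landmark, so Claim 1 applies. This $d$ is followed by a power of $P_2P_1$ and then by
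$$U_0=P_2fP\qquad\text{or}\qquad U_1=P_2f'P.$$
If $P_1$ were a prefix of $fP$ or of $f'P$, it would be a power of one letter. So both $U_0$ and $U_1$ are incomparable with $P_2P_1$, and Lemma C.2 applies.

**Case (iv):** *Some letter is not rare, and some letter is not carried.* This is the only remaining case, because if all letters are rare and Case (i) fails, then every letter is carried.

Require $c$ to be a letter that is not carried. The constants at the start of a cell make its anchor a landmark. By Claim 1, we may fix the positions of all anchors. Let $t_i$ be the suffix of $t$ after the $i$th anchor.

If $z=2$, require the test Balance. The images of the variables contain no $c$ and are not all empty. So $r_i=0$ iff the first and second $c$ in $t_i$ are closer together than the second and third. Thus $r$ is determined.

Now let $z\ge3$. The *first level* of an active head $h$ is the least $j$ with $\sigma(y_{h,j})\ne\varepsilon$. Let $j_0\ge1$ be least such that at least $4j_0$ heads have first level at most $j_0$. It exists and is at most $z$, because more than $q\ge4z$ heads are active. Let $E$ be the set of heads with first level below $j_0$, and $G$ the set of those with first level $j_0$. Then $|E|<4z$ and $|G|\ge4$.

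*Case (iv.1): Two of the strings $\sigma(y_{h,j_0})$, $h\in G$, do not commute.* Require Short swap with $j_3=j_4=j_0$, with these two heads in $A_3$, a third member of $G$ in $A_4$, and $E\subseteq A_0$. Then $\mathrm{Pre}_3$ and $\mathrm{Pre}_4$ have empty images, and $\sigma(Y_4)\ne\varepsilon$.

Apply Lemma C.3 to the factors $\sigma(y_{h,j_0})$, $h\in A_3$, and the root of $\sigma(Y_4)$. Require $F'$ to isolate the resulting set. Then $\sigma(Y_3Y_4)$ and $\sigma(Y_4Y_3)$ are distinct strings of equal length, and $t_i$ starts with one or the other according to $r_i$. Lemma C.2 applies with all exponents zero.

In the remaining subcases, the strings $\sigma(y_{h,j_0})$, $h\in G$, have a common root $P$. Call $A_k$ a *spacer* if $j_k=j_0$ and $A_k$ meets $G$ but not $E$. For a spacer, $\mathrm{Pre}_k$ has an empty image and $\sigma(Y_k)\in P^+$. Call a head $h$ *foreign* if some $\sigma(y_{h,j})$ is not in $P^*$. The least such $j$ is its *foreign level*.

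*Case (iv.2): At least two heads are foreign.* Let $h,h'$ be two heads with the smallest foreign levels $j_1\le j_3$. Require Long swap with these levels, with $h\in A_1$ and $h'\in A_3$. Make $A_2$ and $A_4$ spacers, using two members of $G\setminus\{h,h'\}$ and putting $E\setminus\{h,h'\}$ into $A_0$.

No head has foreign level below $j_1$, and no head other than $h$ has foreign level below $j_3$. So all four Pre instructions have images in $P^*$. Using Lemma C.3, require $F$ and $F'$ to isolate sets that ensure $\sigma(Y_1)\notin P^*$ and $\sigma(Y_3)\notin P^*$.

The string $\sigma(Y_1Y_2)$ is not a prefix of a power of $P$. Otherwise the occurrence of $P$ at the start of $\sigma(Y_2)$ would force $|P|$ to divide $|\sigma(Y_1)|$, giving $\sigma(Y_1)\in P^*$. Hence $\sigma(Y_1Y_2)\in P^*U$ for a string $U$ incomparable with $P$. Each $t_i$ starts with a power of $P$ followed by
$$U_0=U\sigma(Y_3Y_4)\qquad\text{or}\qquad U_1=U\sigma(Y_4Y_3),$$
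according to $r_i$. These strings are distinct and equally long, so Lemma C.2 applies.

*Case (iv.3): Exactly one head $h$ is foreign, and its foreign level is 1.* Require Short swap with $j_3=1$ and $h\in A_3$. Make $A_4$ a spacer, using a member of $G\setminus\{h\}$ and putting $E\setminus\{h\}$ into $A_0$. Require $F'$ to ensure $\sigma(Y_3)\notin P^*$, by Lemma C.3. Both Pre instructions have empty images, and the argument ends as in Case (iv.1).

*Case (iv.4): Exactly one head $h$ is foreign, and $|P|=1$.* Then $h$ is the only carrier of some letter $d\ne P$, so $h\in W$. Require Gap with $h\in A_1$, a member of $G\setminus\{h\}$ in $A_2$, and $j_1$ as in Claim 2. The anchors determine the marks, and Claim 2 applies.

*Case (iv.5): No head is foreign, or exactly one head $h$ is foreign, with foreign level at least 2 and $|P|\ge2$.* In the first situation, choose distinct letters $f,f'$, neither equal to the string $P$. This is possible because $z\ge3$. In the second, take $f=e_{h,1}$ and $f'=e_{h,2}$, and require $h\in A_0$. In both, require the test Letter with a non-foreign member of $G$ in $A_2$.

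Between the anchor and the next constant, a foreign head writes only variables of level 1. Hence $t_i$ starts with a power of $P$ followed by $U_0=fP$ or $U_1=f'P$, according to $r_i$. If $P$ were a prefix of $fP$, it would be a power of $f$, and hence equal to $f$. This is excluded, and likewise for $f'$. So Lemma C.2 applies.

In every case, at most $n^{O(1)}$ vectors $r$ are possible, with an exponent depending only on $z$ and $q$. This proves (2). ■
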